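# Two-Stage Submodular Maximization Beyond the 1/p Barrier for Large p

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage maximization of monotone submodular functions. A summary of at most $\ell$ elements is chosen first, and each function then selects a subset of the summary that is independent in $p$ matroids of its own. Yang et al. obtained the ratio $(1-\mathrm e^{-2})/(p+1)$ and later $(1-\mathrm e^{-(p+1)})/(p+1)$. For every fixed $p\ge 10^4$, we give a randomized polynomial-time algorithm with expected ratio $1/(p-\sqrt p/2500+6)$, which is $1/(p-\Omega(\sqrt p))$ as $p$ grows. The constants are not optimized, and the bound improves on the earlier ones only for large $p$ ($p\ge 2\cdot10^8$ suffices). For $p\ge10^9$ it also exceeds $1/p$, which is unattainable for $p$-extendible systems, and $1/(p-1)$, a barrier for the standard linear relaxation. The result extends to $p$-matchoids.

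**Keywords:** Submodular maximization · Approximation algorithms · Matroid intersection · Correlation gap

## 1 Introduction

Many tasks in data summarization and recommendation ask for a feasible set that maximizes a monotone submodular function. When the feasible sets are the common independent sets of $p$ matroids, greedy has ratio $1/(p+1)$ [7], and local search has ratio $1/(p+\epsilon)$ for $p\ge2$ [9]. Feldman and Ward [6] gave the first multiplicative improvement over greedy, and Singer and Thiery [12] reached $(2-o(1))/p$. For linear objectives, Hajiaghayi and Mittal [8] reached $(4-o(1))/p$.

Balkanski et al. [1] introduced the *two-stage* problem, in which one summary of size $\ell$ has to serve $m$ functions. Stan et al. [13] proved the ratio $(1-\mathrm e^{-2})/2$ when the second stage is a matroid. Streaming, distributed and online versions were studied in [10,11]. Yang et al. [14] allowed $p$ matroids per function and obtained $(1-\mathrm e^{-2})/(p+1)$ with $O(\ell mnr^p)$ queries, where $n$ is the number of elements and $r$ is the largest size of a feasible set. Their journal paper [15] gives $(1-\mathrm e^{-(p+1)})/(p+1)$, the best published ratio that we know of for this model. The single-stage improvements do not carry over directly. Their exchanges insert several elements together, and a summary shared by many functions need not contain the combinations that each function wants.

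For every fixed $p\ge10^4$ and monotone functions, we obtain the expected ratio
$$\frac{1}{p-\sqrt p/2500+6}$$
with $O(m^4n^p)$ queries. This exceeds $1/(p+1)$ for $p\ge2\cdot10^8$ and is at least $1/(p-\sqrt p/5000)$ for $p\ge10^9$. We claim no improvement for small $p$.

For large $p$ the result passes two barriers, both present already when $m=1$. First, no polynomial-time algorithm has ratio $1/p$ on $p$-extendible systems [5]. Second, the standard linear relaxation has integrality gap $p-1$ for $p$ partition matroids whenever $p-1$ is a prime power (see [4]).

The main new ingredient is Lemma 1. Suppose that one element of a solution can be replaced by any of several sets of about $p-\sqrt p/2$ elements. Then two elements drawn from *independently chosen* sets form a profitable replacement with probability $\Omega(1/p)$. Hence an independently sampled summary contains enough two-for-one exchanges.

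Several other ingredients come from earlier work. Greedy selection with deferred coin flips is from [5]. Exchanges that insert several elements appear in [2,9], and the word "claw" is borrowed from [2]. We follow [6,12] in combining exchanges with a decreasing threshold, and [12] in measuring marginals against all elements ever selected and integrating over the threshold. Our outer loop is online gradient ascent [16], which [11] applied to two-stage problems. The closest use of local distributions over matchings, parallel classes and a round-or-cut iteration is the single-stage algorithm of [8].

Section 2 fixes notation. Section 3 treats $p$-matroid constraints. Section 4 treats $p$-matchoids and derives a correlation gap bound. Section 5 concludes.

## 2 Preliminaries

Let $\Omega$ be a ground set of size $n$, let $1\le\ell\le n$, and let $f_1,\dots,f_m:2^\Omega\to\mathbb R_+$ be monotone and submodular. Each $f_i$ has a *$p$-matroid* constraint $\mathcal I^i$, the family of common independent sets of $p$ matroids on $\Omega$. The optimum is
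$$\mathrm{OPT}=\max_{|S|\le\ell}\ \frac1m\sum_{i=1}^m\ \max_{T_i\subseteq S,\ T_i\in\mathcal I^i}f_i(T_i).\tag{1}$$
An algorithm must output $S$ and all the sets $T_i$. It has a value oracle for each $f_i$ and a membership oracle for each $\mathcal I^i$.

We write $X+e=X\cup\{e\}$, $X-e=X\setminus\{e\}$ and $f(X\mid H)=f(X\cup H)-f(H)$. For a vector $x$, we write $x(X)=\sum_{e\in X}x_e$.

We may assume $f_i(\emptyset)=0$, since adding nonnegative constants back preserves an approximation ratio. If all feasible singletons have value zero, the problem is trivial. Otherwise we scale all functions by a common factor so that $\max\{f_i(\{e\}):i\in[m],\{e\}\in\mathcal I^i\}=1$. Then $\mathrm{OPT}\ge1/m$.

Let $\mathcal I$ be the intersection of matroids $M_1,\dots,M_p$ with rank functions $r_j$. Define the *nullity* $\nu(X)=\sum_j(|X|-r_j(X))$. A set $A\in\mathcal I$ *blocks* $e$ if $A+e\notin\mathcal I$. We use four standard facts.

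- **(F1)** The function $\nu$ is nondecreasing and supermodular, vanishes exactly on $\mathcal I$, and satisfies $\nu(X+e)\le\nu(X)+p$.
- **(F2)** If $A\subseteq X$, $X\cap Q=\emptyset$, and $A$ blocks every element of $Q$, then $\nu(X\cup Q)\ge\nu(X)+|Q|$. This follows from supermodularity.
- **(F3)** If $B\in\mathcal I$ and $B\cap Q=\emptyset$, then some $Q'\subseteq Q$ has $B\cup Q'\in\mathcal I$ and $|Q'|\ge|Q|-\nu(B\cup Q)$. To see this, extend $B$ to a base of $B\cup Q$ in each matroid and intersect these bases.
- **(F4)** (Brualdi [3]) If $P$ is a base of a matroid and $Y$ is an independent set disjoint from $P$, then there is an injection $\phi:Y\to P$ such that $P-\phi(y)+y$ is a base for every $y\in Y$.

## 3 *P*-Matroid System Constraints

Throughout this section,
$$p\ge10^4,\qquad s=\lfloor\sqrt p/2\rfloor-15,\qquad h=p-s,\qquad \tau_k=2^{-k}.$$

### 3.1 Algorithm

An inner procedure rounds a fractional summary $x\in[0,1]^\Omega$ for one pair $(f,\mathcal I)$. It returns a feasible set and a vector of *prices*, which records the elements that were in short supply. The outer loop uses these prices to update $x$. The inner procedure has two positive integer parameters $K$ and $L$, and we put $\gamma=1/(hL)$.

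**Coins and tickets.** Element $e$ has one *coin*, which wins with probability $x_e/4$. It also has $n_e=\lceil x_e/(2\gamma)\rceil$ *tickets*, each of which wins with probability $\gamma$. All outcomes are independent. The sampled summary $R$ consists of the elements with a winning coin or ticket. The procedure learns an outcome only when it *examines* the element's coin or *opens* the ticket.

**Claws and good pairs.** The procedure maintains a solution $A\in\mathcal I$, the set $H$ of elements that have ever entered $A$, and the set $\Gamma\subseteq H$ of elements that entered greedily. Every $a\in\Gamma$ has a weight $w_a>0$, and we put
$$\Gamma_k=\{a\in\Gamma:4\tau_k\le w_a<8\tau_k\}.$$
For $a\in A\cap\Gamma$, an *$a$-claw* is a set $C\subseteq\Omega\setminus H$ of size $h$ such that
$$(A-a)\cup C\in\mathcal I\quad\text{and}\quad f(X\mid H)\ge\tfrac45w_a|X|\ \text{ for all }X\subseteq C.$$
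Two distinct elements $e,e'\notin H$ form an *$a$-good pair* if
$$A-a+e+e'\in\mathcal I\quad\text{and}\quad f(\{e,e'\}\mid H)\ge\tfrac32w_a.$$

**Batches.** To build a *batch* for $a$, declare all unopened tickets free. Repeatedly choose an $a$-claw in which every element has a free ticket, and reserve one free ticket of each of its elements. Reserved tickets are no longer free. The same claw may be chosen several times.

If $L$ claws are obtained, stop. The batch is then *complete* and has $hL=1/\gamma$ tickets. If the process gets stuck earlier, let $U(a)$ be the set of elements with no free ticket. In that case every $a$-claw meets $U(a)$. Reservations apply only to the batch being built, and building a batch opens no ticket.

A *candidate* is an unexamined element $e\notin H$ with $A+e\in\mathcal I$.

**Algorithm 1. ClawExchange**

1. Set $A,H,\Gamma\leftarrow\emptyset$ and $\alpha,\beta\leftarrow\mathbf 0\in\mathbb R^\Omega$. All coins are unexamined and all tickets are unopened.
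2. For $k=1,\dots,K$, run *phase $k$*:
   - **(a)** While some candidate has $f(e\mid H)\ge\tau_k$, examine a candidate $e$ of largest marginal and set $\alpha_e\leftarrow f(e\mid H)$. If its coin wins, set $w_e\leftarrow\alpha_e$ and add $e$ to $A$, $H$ and $\Gamma$.
   - **(b)** Build a batch for every $a\in A\cap\Gamma_k$.
   - **(c)** If some batch is complete, choose one, say that of $a$, and open its tickets. This is an *attempt at $a$*. If the owners $e,e'$ of two of its winning tickets form an $a$-good pair, *swap*: set $A\leftarrow A-a+e+e'$ and $H\leftarrow H+e+e'$ for one such pair. After the attempt, successful or not, return to (a).
   - **(d)** If no batch is complete, set $U_k\leftarrow\bigcup_{a\in A\cap\Gamma_k}U(a)$, add $5\tau_k$ to $\beta_e$ for every $e\in U_k$, and end the phase.
3. Return $A$ and $\pi=\alpha+\beta/250$.

The output satisfies $A\in\mathcal I$, $A\subseteq R$ and $\pi\in[0,2]^\Omega$.

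**Algorithm 2. Two-Stage ClawExchange**

1. If $\ell\le p$, solve (1) by enumeration and stop.
2. Set $L=n$, $K=\lceil\log_2(10p^2mn)\rceil$, $q=25pmn$ and $x^1=\mathbf 0$.
3. For $t=1,\dots,q^2$:
   - **(a)** Draw fresh coins and tickets for $x^t$, and let $R^t$ be the sampled summary.
   - **(b)** For every $i$, run Algorithm 1 on $(f_i,\mathcal I^i)$ with these same outcomes, obtaining $A_i^t$ and $\pi_i^t$. Put $V^t=\frac1m\sum_if_i(A_i^t)$ and $\bar\pi^t=\frac1m\sum_i\pi_i^t$.
   - **(c)** Let $x^{t+1}$ be the Euclidean projection of $x^t+\bar\pi^t/q$ onto $\{x\in[0,1]^\Omega:x(\Omega)\le\ell\}$.
4. Among the rounds with $|R^t|\le\ell$, choose one with largest $V^t$, and return $S=R^t$ and $T_i=A_i^t$. If there is no such round, return empty sets.

### 3.2 Theoretical Analysis

**Theorem 1.** *Let $p\ge10^4$. For monotone submodular functions under $p$-matroid constraints, Algorithm 2 always returns a feasible solution of (1), and its expected value is at least*
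$$\frac{\mathrm{OPT}}{p-\sqrt p/2500+6}.$$

*Proof.* Put $\rho=p-\sqrt p/2500+5.1$. We prove below that, for all $K,L\ge1$, $x\in[0,1]^\Omega$ and $O\in\mathcal I$, the output of Algorithm 1 satisfies
$$f(O)\le\rho\,\mathbb E[f(A)]+\mathbb E\big[\pi(O)-\langle\pi,x\rangle\big]+pn\tau_K.\tag{2}$$
We first derive the theorem from (2). We may assume $\ell>p$.

Let $x^*$ be the indicator vector of an optimal summary. Condition on $x^t$, apply (2) to the optimal second-stage set of each function, and average over $i$. Prices are nonnegative and $pn\tau_K\le1/(10pm)$, so
$$\mathrm{OPT}\le\rho\,\mathbb E[V^t]+\mathbb E\langle\bar\pi^t,x^*-x^t\rangle+\frac{\mathrm{OPT}}{10p}.\tag{3}$$
Projection does not increase the distance to $x^*$. Therefore
$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-\frac2q\langle\bar\pi^t,x^*-x^t\rangle+\frac{4n}{q^2}.$$
Summing over $t$ and using $\|x^*\|^2\le n$ gives
$$\frac1{q^2}\sum_t\langle\bar\pi^t,x^*-x^t\rangle\le\frac{5n}{2q}=\frac1{10pm}\le\frac{\mathrm{OPT}}{10p}.\tag{4}$$

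Next we bound the value lost in oversized rounds. Given $x^t$, the size $|R^t|$ is a sum of independent indicators with mean at most $3\ell/4+n\gamma\le0.8\ell$. Splitting $R^t$ into sets of size at most $\ell$ and using subadditivity gives $V^t\le\lceil|R^t|/\ell\rceil\,\mathrm{OPT}$. If $|R^t|>\ell$, then $\lceil|R^t|/\ell\rceil\le2|R^t|/\ell\le2\mathrm e^{(|R^t|-\ell)/5}$. Hence
$$\mathbb E\big[V^t\mathbf 1_{|R^t|>\ell}\big]\le2\exp\!\Big(0.8\ell(\mathrm e^{1/5}-1)-\frac\ell5\Big)\mathrm{OPT}\le2\mathrm e^{-\ell/50}\,\mathrm{OPT}\le\frac{\mathrm{OPT}}{10p^2}.\tag{5}$$

The returned value $\mathrm{ALG}$ is at least $V^t\mathbf 1_{|R^t|\le\ell}$ for every $t$. Averaging (3) over $t$ and using (4), (5) and $\rho\le2p$, we obtain $\rho\,\mathbb E[\mathrm{ALG}]\ge(1-0.4/p)\,\mathrm{OPT}$. Finally, $\rho/(1-0.4/p)\le\rho+0.9$. ∎

It remains to prove (2). Lemmas 1 and 2 bound $\langle\pi,x\rangle$ in expectation. Lemmas 3–5 compare the output with $O$ and hold for every outcome of the coins and tickets.

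**Lemma 1.** *Let $C_1,\dots,C_L$ be $a$-claws, not necessarily distinct or disjoint. Choose $\lambda,\lambda'\in[L]$ independently and uniformly, and then choose $e\in C_\lambda$ uniformly. Let $g$ be the number of elements of $C_{\lambda'}$ that form an $a$-good pair with $e$. Then $\mathbb E[g]\ge1/2$.*

*Proof.* No element of a claw is a loop of the contraction $M_j/(A-a)$. Let $[e]_j$ be the parallel class of $e$ in that matroid, and put
$$\hat e=\{(j,[e]_j):j\in[p]\}.$$
We call the members of these sets *points*. Each $\hat e$ has $p$ points. Moreover, $\hat e\cap\hat e'=\emptyset$ if and only if $e\ne e'$ and $A-a+e+e'\in\mathcal I$. In particular, the sets belonging to one claw are pairwise disjoint.

Define
$$z=|\{e'\in C_{\lambda'}:\hat e\cap\hat e'=\emptyset\}|,\qquad \Psi=\sum_{e'\in C_{\lambda'}}|\hat e\cap\hat e'|\,\big(|\hat e\cap\hat e'|-1\big).$$

*Step 1: $z\le g+14$.* Let $X$ be the set of elements counted by $z$ but not by $g$, and suppose $X\neq\emptyset$. Every $e'\in X$ has $f(\{e,e'\}\mid H)<1.5w_a$. It follows that $0.8w_a\le f(e\mid H)<1.5w_a$ and $f(e'\mid H+e)<0.7w_a$. Thus
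$$0.8w_a|X|\le f(X\mid H)\le f(e\mid H)+\sum_{e'\in X}f(e'\mid H+e)<1.5w_a+0.7w_a|X|,$$
which gives $|X|\le14$.

*Step 2: an upper bound on $\Psi$.* The numbers $|\hat e\cap\hat e'|$ for $e'\in C_{\lambda'}$ have sum at most $p$, and exactly $h-z$ of them are positive. Their total excess over $1$ is therefore at most $p-(h-z)=s+z$. By Step 1 and $g\le p$,
$$\Psi\le(s+z)(s+z+1)\le(g+\sqrt p/2)^2\le p/4+g(p+\sqrt p).\tag{6}$$

*Step 3: a lower bound on $\mathbb E[\Psi]$.* Suppose that $\mathbb E[g]<1/2$. Then $\mathbb E[z]<15$, so some $\mu\in[L]$ has $\mathbb E[z\mid\lambda'=\mu]<15$. Put $B=\bigcup_{e'\in C_\mu}\hat e'$ and $b=|\hat e\cap B|$. We have $|B|=ph$. Since $e$ is independent of $\lambda'$, we also have $\mathbb E[b]\ge h-15\ge p-\sqrt p+1$. By convexity, $\mathbb E[b(b-1)]\ge(p-\sqrt p)^2$.

For an ordered pair of distinct points, let $y(\xi,\zeta)=\Pr[\xi,\zeta\in\hat e]$. A uniform element of $C_{\lambda'}$ is an independent copy of $e$, so $\mathbb E[\Psi]=h\sum_{\xi\ne\zeta}y(\xi,\zeta)^2$. The sum of $y(\xi,\zeta)$ over the pairs inside $B$ equals $\mathbb E[b(b-1)]$. By the Cauchy–Schwarz inequality,
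$$\mathbb E[\Psi]\ge h\,\frac{(p-\sqrt p)^4}{(ph)^2}\ge p\,(1-p^{-1/2})^4\ge p-4\sqrt p.$$
But (6) gives $\mathbb E[\Psi]<3p/4+\sqrt p/2$. These two bounds are incompatible for $p\ge324$. ∎

From now on $A^*$ and $H^*$ are the final values of $A$ and $H$, and $\Gamma$ also denotes its final value. Put
$$V=f(A^*),\qquad W=\sum_{a\in\Gamma}w_a,\qquad D=\sum_{a\in\Gamma\setminus A^*}w_a.$$
Only elements of $\Gamma$ are ever removed, and a removed element never returns. Thus $D$ is the total weight removed by swaps.

**Lemma 2.** $\mathbb E\langle\pi,x\rangle\le4.01\,\mathbb E[W]+0.22\,p\,\mathbb E[D]$.

*Proof.* The value $\alpha_e$ is determined without looking at the coin of $e$. Hence $\mathbb E\langle\alpha,x\rangle=4\,\mathbb E[W]$.

Consider an attempt at $a$, conditioned on everything seen before it. Its $hL$ tickets are unopened, so they win independently with probability $\gamma$. By Lemma 1, at least $hL^2/2$ ordered pairs of these tickets, and so at least $hL^2/4$ unordered pairs, have owners that form an $a$-good pair. A given pair is exactly the set of winners with probability $\gamma^2(1-\gamma)^{1/\gamma-2}\ge\gamma^2/\mathrm e$. These events are disjoint, so the attempt produces a swap with probability at least
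$$\frac{hL^2}{4}\cdot\frac{\gamma^2}{\mathrm e}=\frac1{4\mathrm eh}\ge\frac1{11p}.$$
Let $Z$ be the sum of $w_a$ over all attempts, counted with repetition. It follows that $\mathbb E[Z]\le11p\,\mathbb E[D]$.

Let $c_k$ be the number of attempts in phases $1,\dots,k$. At the end of phase $k$, every ticket of an element of $U_k$ has been opened or is reserved in one of at most $|\Gamma_k|$ incomplete batches. Since $x_e\le2\gamma n_e$, this gives $x(U_k)\le2(c_k+|\Gamma_k|)$.

An attempt at $a$ in phase $k$ contributes at most $2\tau_k\le w_a/2$ to $\sum_{k'}\tau_{k'}c_{k'}$. Also, $\sum_k\tau_k|\Gamma_k|\le W/4$. Therefore
$$\langle\beta,x\rangle=5\sum_k\tau_k\,x(U_k)\le5Z+2.5W.$$
Substituting these bounds into $\pi=\alpha+\beta/250$ proves the lemma. ∎

The next lemma is a version of the usual exchange argument of local search (compare [9,12]).

**Lemma 3.** *Let $P\subseteq A\in\mathcal I$. Suppose that $A$ blocks every element of $Q$ and that $(A\setminus P)\cup Q\in\mathcal I$. Then there are pairwise disjoint sets $Q_a\subseteq Q$, for $a\in P$, such that $|Q_a|\le p$, $(A-a)\cup Q_a\in\mathcal I$, and*
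$$\sum_{a\in P}(p-|Q_a|)\le2\,(p|P|-|Q|).$$

*Proof.* For each $j$, choose $Y_j\subseteq Q$ so that $A\cup(Q\setminus Y_j)$ is a base of $A\cup Q$ in $M_j$. Restrict $M_j$ to $A\cup Q$ and contract $(A\setminus P)\cup(Q\setminus Y_j)$. In the resulting matroid, $P$ is a base and $Y_j$ is independent. By (F4), there is an injection $\phi_j:Y_j\to P$ such that
$$(A-\phi_j(o)+o)\cup(Q\setminus Y_j)\ \text{ is independent in }M_j\text{ for all }o\in Y_j.\tag{7}$$

Let $Q_a$ consist of the elements $o$ that lie in exactly one set $Y_j$ and satisfy $\phi_j(o)=a$ for that $j$. For every $j$, the set $Q_a\cap Y_j$ has at most one element, and $\phi_j$ maps such an element to $a$. Thus $|Q_a|\le p$, and $(A-a)\cup Q_a\in\mathcal I$ by (7) and the choice of $Y_j$.

Every element of $Q$ is blocked, so it lies in at least one $Y_j$. Consequently $2|Q|-\sum_a|Q_a|\le\sum_j|Y_j|\le p|P|$, which is the stated inequality. ∎

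We now fix $O\in\mathcal I$ and one run of Algorithm 1, and introduce the quantities used in the last two lemmas.

**Weights on $O$.** Let $O'$ be the set of elements of $O$ that were never examined, in any fixed order. For $o\in O'$, let $u_o\in[0,1]$ be the marginal of $o$ with respect to $H^*$ together with the earlier elements of $O'$. For $\theta>0$, put $O(\theta)=\{o\in O':u_o\ge\theta\}$. This set is disjoint from $H^*$. By monotonicity and submodularity,
$$f(O)\le f(H^*)+\alpha(O)+u(O'),\tag{8}$$
$$f(X\mid H)\ge\theta|X|\qquad\text{for all }X\subseteq O(\theta)\text{ and }H\subseteq H^*.\tag{9}$$

**Times.** For $\theta\in[\tau_k,\tau_{k-1})$ with $1\le k\le K$, *time $\theta$* is the first test of the while condition in phase $k$ at which no candidate has marginal at least $\theta$. It precedes every attempt of phase $k$. Decreasing $\theta$ never makes time $\theta$ earlier. Let $A(\theta)$ be the solution at time $\theta$, and let $A_k$ be the solution at the end of phase $k$.

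**Slack.** By (9), $A(\theta)$ blocks every element of $O(\theta)$. Likewise $A_k$ blocks every element of $O(\tau_k)$, because no swap follows the last execution of step (a) in a phase. By (F1) and (F2),
$$|O(\theta)|\le\nu(A(\theta)\cup O(\theta))\le p|A(\theta)|.\tag{10}$$
Define
$$\sigma(\theta)=p|A(\theta)|-|O(\theta)|\ge0,\qquad\Phi=\int_{\tau_K}^1\sigma(\theta)\,d\theta.$$

**Delay.** For $a\in\Gamma$, let $v_a$ be the supremum of those $\theta\in[\tau_K,1)$ for which $a$ was inserted before time $\theta$. If there are none, put $v_a=\tau_K$.

We have $v_a\le w_a$. Indeed, suppose that $a$ was inserted in phase $k$ before time $\theta$. Either $\theta<\tau_k\le w_a$, or time $\theta$ lies in phase $k$. In the second case some candidate had marginal at least $\theta$ when $a$ was chosen, so again $w_a\ge\theta$. Put
$$\Lambda=\sum_{a\in\Gamma}(w_a-v_a)\ge0.$$

**Lemma 4.** *We have $V\ge W+D/2$ and*
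$$f(O)\le V+D+\alpha(O)+p\,(W-\Lambda+D/4)-\Phi+n\tau_K.$$

*Proof.* A greedy insertion of $a$ raises $f(H)$ by $w_a$, and a swap at $a$ raises it by at least $3w_a/2$. Hence $f(H^*)\ge W+3D/2$.

Now add the removed elements back to $A^*$ in their order of entry into $H$. When $a$ is added, all elements that entered before it are present, so the gain is at most $w_a$. Hence $f(H^*)\le V+D$, and the first claim follows.

Every greedy insertion and every swap increases $|A|$ by one. The greedy insertion of $a$ precedes time $\theta$ only if $\theta\le v_a$. A swap at $a$ in phase $k$ precedes time $\theta$ only if $\theta<\tau_k\le w_a/4$. Thus $\int_{\tau_K}^1|A(\theta)|\,d\theta\le W-\Lambda+D/4$, and
$$u(O')\le n\tau_K+\int_{\tau_K}^1|O(\theta)|\,d\theta\le n\tau_K+p\,(W-\Lambda+D/4)-\Phi.$$
Substituting this and $f(H^*)\le V+D$ into (8) gives the second claim. ∎

When the slack $\Phi$ is small, $O$ supplies many claws. The next lemma shows that the prices must then be large on $O$.

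**Lemma 5.** $\displaystyle s\Big(\frac{W-D-8n\tau_K}5-\Lambda\Big)\le24\,\Phi+\beta(O)$.

*Proof.* For $1\le k<K$, let $J_k=[\tfrac{16}5\tau_k,8\tau_k)\cap[\tau_K,1)$. For $\theta\in J_k$, let
$$N_k(\theta)=\{a\in\Gamma_k\cap A(\theta)\cap A_k:\tfrac45w_a\le\theta\}.$$
We first prove that, for every $\theta'\in[\tau_{k+1},\tau_k)$,
$$s|N_k(\theta)|\le2\sigma(\theta)+2\sigma(\theta')+|O\cap U_k|.\tag{11}$$

Put $Q=O(\theta)$, $P=A(\theta)\cap A_k$ and $B=A_k\setminus P$. No swap occurs between the end of phase $k$ and time $\theta'$, so $A_k\subseteq A(\theta')$. Also $Q\subseteq O(\theta')$. By (F2) and (10),
$$\nu(A_k\cup Q)\le\nu(A(\theta')\cup Q)\le\nu(A(\theta')\cup O(\theta'))-|O(\theta')\setminus Q|\le|Q|+\sigma(\theta').$$
By (F1) and (10),
$$\nu(P\cup Q)\ge\nu(A(\theta)\cup Q)-p|A(\theta)\setminus P|\ge p|P|-\sigma(\theta).$$
Supermodularity and $\nu(Q)=0$ give $\nu(B\cup Q)\le\nu(A_k\cup Q)-\nu(P\cup Q)$. So (F3) provides a set $Q'\subseteq Q$ with
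$$B\cup Q'\in\mathcal I\quad\text{and}\quad|Q'|\ge p|P|-\sigma(\theta)-\sigma(\theta').$$

Since $Q'\subseteq O(\tau_k)$, the set $A_k$ blocks all of $Q'$. Lemma 3, applied to $A_k$, $P$ and $Q'$, yields disjoint sets $Q_a$ with
$$\sum_{a\in P}(p-|Q_a|)\le2\sigma(\theta)+2\sigma(\theta'),$$
and every term of this sum is nonnegative.

Let $a\in N_k(\theta)$. By (9), every $h$-element subset of $Q_a$ is an $a$-claw at the end of phase $k$, and so it meets $U_k$. Hence $|Q_a\setminus U_k|<h$, which implies
$$s\le(p-|Q_a|)+|Q_a\cap U_k|.$$
Summing over $a\in N_k(\theta)\subseteq P$ proves (11).

Average (11) over $\theta'$, whose range has length $\tau_k/2$. Then integrate over $J_k$, whose length is at most $5\tau_k$. This gives
$$s\int_{J_k}|N_k(\theta)|\,d\theta\le2\int_{J_k}\sigma+20\int_{\tau_{k+1}}^{\tau_k}\sigma+5\tau_k|O\cap U_k|.$$
Every $\theta$ lies in at most two of the intervals $J_k$. Therefore
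$$s\sum_{k=1}^{K-1}\int_{J_k}|N_k(\theta)|\,d\theta\le24\,\Phi+\beta(O).\tag{12}$$

Finally, let $a\in\Gamma\cap A^*$ have $w_a\ge8\tau_K$. Since $w_a\le1$, we have $a\in\Gamma_k$ for some $2\le k<K$. For every $\theta\in[\frac45w_a,v_a)$, we have $\theta\in J_k$, the element $a$ is inserted before time $\theta$, and time $\theta$ precedes the end of phase $k$. As $a$ is never removed, $a\in N_k(\theta)$.

Thus $a$ contributes at least $v_a-\frac45w_a=w_a/5-(w_a-v_a)$ to the sum of integrals in (12). The elements $a$ considered here have total weight at least $W-D-8n\tau_K$, and the lemma follows. ∎

*Proof of inequality (2).* Put $d=s/1250$. Dividing Lemma 5 by $250$ and using $\Phi\ge0$ gives
$$-\Phi\le\beta(O)/250-dW+dD+8dn\tau_K+5d\Lambda.$$
Insert this into Lemma 4. Since $\Lambda\ge0$, $5d\le p$ and $1+8d\le p$, we obtain
$$f(O)\le V+(p-d)W+(1+d+p/4)D+\pi(O)+pn\tau_K.$$
Taking expectations and applying Lemma 2,
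$$f(O)\le\mathbb E\big[V+(p-d+4.01)W+(1+d+0.47p)D\big]+\mathbb E\big[\pi(O)-\langle\pi,x\rangle\big]+pn\tau_K.$$
As $d\le p/50$, we have $1+d+0.47p\le(p-d+4.01)/2$. Together with $W+D/2\le V$, this bounds the first expectation by $(p-d+5.01)\,\mathbb E[V]$. Lastly, $d\ge\sqrt p/2500-0.013$, so $p-d+5.01\le\rho$. ∎

**Theorem 2.** *For fixed $p\ge10^4$, Algorithm 2 runs in polynomial time and makes $O(m^4n^p)$ oracle queries.*

*Proof.* Enumeration for $\ell\le p$ takes $O(mn^p)$ queries. Otherwise, Algorithm 1 is run $mq^2=O(m^3n^2)$ times.

In one run there are at most $\ell/(2\gamma)+n$ tickets, and every attempt opens $1/\gamma$ new ones. Hence there are $O(n)$ attempts, and step (b) is executed $O(K+n)=O(mn)$ times. Each execution builds at most $n$ batches. Listing all claws for one batch takes $O(n^h)$ queries. This dominates the cost of the greedy steps and the attempts.

The total is $O(m^4n^{h+4})$, and $h\le p-35$. All remaining operations, including the projections, take polynomial time. ∎

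## 4 *P*-Matchoid System Constraints

Yang et al. [14] also consider $p$-extendible systems. Theorem 1 cannot hold in polynomial time for that class when $p$ is large. Feldman et al. [5] show that, for every constant $\epsilon>0$, no polynomial-time oracle algorithm has ratio $1-\mathrm e^{-1/p}+\epsilon$ for one monotone submodular function over a $p$-extendible system. This is the case $m=1$, $\ell=n$, and $1-\mathrm e^{-1/p}<1/p$.

The theorem does hold for an intermediate class. A *$p$-matchoid* is given by matroids $M_j$ on sets $\Omega_j\subseteq\Omega$, where each element lies in at most $p$ of these sets. A set $X$ is feasible if $X\cap\Omega_j$ is independent in $M_j$ for every $j$. Examples include $p$-matroids and $b$-matchings in hypergraphs of rank $p$.

### 4.1 Algorithm

Algorithms 1 and 2 access the constraints only through membership queries, so we run them unchanged.

### 4.2 Theoretical Analysis

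**Theorem 3.** *For fixed $p\ge10^4$ and monotone submodular functions, inequality (2) and Theorems 1 and 2 remain valid under $p$-matchoid constraints.*

*Proof.* Add free matroids so that every element lies in exactly $p$ sets $\Omega_j$. Extend each $M_j$ to $\Omega$ by making the elements outside $\Omega_j$ coloops. The constraint is the intersection of the extended matroids. The number of matroids was used in three places.

1. In (F1), we need $\nu(X+e)\le\nu(X)+p$. This still holds, because adding a coloop does not change the nullity in that matroid.
2. In Lemma 1, define $\hat e=\{(j,[e]_j):e\in\Omega_j\}$, which has exactly $p$ points. A coloop is parallel to no other element, so the characterization of $\hat e\cap\hat e'=\emptyset$ is unchanged.
3. In Lemma 3, the set in (7) is a base of $A\cup Q$ that omits $\phi_j(o)$. Hence $\phi_j(o)$ is not a coloop of $M_j$. Each $a\in P$ therefore lies in the image of at most $p$ of the injections, which gives both $|Q_a|\le p$ and $\sum_j|Y_j|\le p|P|$.

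All other steps apply verbatim. ∎

Inequality (2) also bounds the loss caused by independent sampling.

**Corollary 1.** *Let $p\ge10^4$, let $\mathcal I$ be a $p$-matchoid, and let $f$ be nonnegative, monotone and submodular. Let $O$ be a random member of $\mathcal I$, and let $R'$ contain each element $e$ independently with probability $x_e=\Pr[e\in O]$. Then*
$$\mathbb E\Big[\max_{T\subseteq R',\ T\in\mathcal I}f(T)\Big]\ge\frac{\mathbb E[f(O)]}{p-\sqrt p/2500+5.1}.$$

*Proof.* Normalize $f$ as in Section 2. Choose $L$ so large that $\gamma\le x_e/4$ whenever $x_e>0$. Then $\Pr[e\in R]\le x_e$ for all $e$, so the two samples can be coupled with $R\subseteq R'$. Average (2) over $O$, drawn independently of the run. The two price terms cancel, and letting $K\to\infty$ gives the claim. ∎

## 5 Conclusion

For monotone objectives and large fixed $p$, two-stage submodular maximization under $p$-matroid or $p$-matchoid constraints admits a randomized polynomial-time $1/(p-\Omega(\sqrt p))$-approximation. The same bound holds for the correlation gap in Corollary 1. The improvement is asymptotic, so we report no experiments. The exponent $1/2$ comes from the second-moment estimate in Lemma 1, and we do not know whether it can be increased. It would also be useful to make this approach effective for small $p$.
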